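\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\extR}{\bar{\R}}
\newcommand{\tr}{\intercal}
\newcommand{\tO}{\tilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dz}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\vertex}{vert}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Curvature, constraints and the exact cost of\\ low-rank quasi-concave programming}
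\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed semialgebraic quasi-concave function $f$ of $q$ linear forms is minimized over $n$ bounded variables subject to $m$ linear inequalities. We determine the optimal exponent of $n$ in the running time. It depends on $f$ only through the dimension $\rho$ of the set of extreme normals of its level sets, which can be any integer from $0$ to $q-1$. If $\rho=0$, nearly linear time suffices for every fixed $m$. Otherwise the problem can be solved in time about $n^{\rho+m}$, and the Strong Exponential Time Hypothesis excludes every smaller exponent. Minimizing a convex function over the boundary of the projected feasible set behaves differently: the exponent is $1$ if the level sets are polyhedral, and $q+m-1$ in all other cases. When $m$ is part of the input, both problems are polynomial for polyhedral level sets and NP-hard otherwise. This extends theorems of Pardalos and Vavasis and of Matsui from two particular objectives to a classification.

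\medskip
\noindent
{\bf Keywords:} global optimization, quasi-concave minimization, multiplicative programming, zonotopes, fine-grained complexity
\medskip

\noindent
{\bf MSC 2020 Classification:} 90C26, 90C60, 52B55, 68Q17
\end{abstract}

\section{Introduction}

This article is about the worst-case cost of the problem
\begin{equation}\label{qcp}\tag{QCP}
 \min f(Px)\quad\text{s.t.}\quad x\in S:=\{x\in\R^n\mid Ax\geq b,\ l\leq x\leq u\},
\end{equation}
in which $f\colon\R^q\to\extR:=\R\cup\{\pm\infty\}$ is quasi-concave, $P$ has $q$ rows and $A$ has $m$ rows. Ciripoi, L\"ohne and Wei{\ss}ing \cite{CLW} solve such problems with algorithms from vector linear programming, modified so that they skip vertices of the image $P[S]$. They measure non-linearity by the rank $q$, and they exploit a cone with respect to which $f$ is monotone.

For fixed $q\geq2$ and $m$, the polytope $P[S]$ can have on the order of $n^{q+m-1}$ vertices. We ask how much of this work any method can skip, and which property of $f$ decides it. The examples below show that neither the rank nor the cone does. In them, the \emph{exponent} of a problem is the best possible exponent of $n$ in its running time, and its optimality is conditional on the Strong Exponential Time Hypothesis (SETH).

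\begin{example}[Products of affine functions]\label{ex:prod}
Let $f(y)=y_1\cdots y_q$ on $\R^q_+$ and $f=-\infty$ elsewhere. The exponent is $q+m-1$. In particular, minimizing a product of just two affine functions has exponent $m+1$. An additional constraint costs exactly as much as an additional factor.
\end{example}

\begin{example}[Same rank, same cone, different cost]\label{ex:min}
For $0\leq r\leq q-1$ let
\[
 f_r(y)=\min\{y_1\cdots y_{r+1},\,y_{r+2},\dots,y_q\}
\]
on $\R^q_+$ and $f_r=-\infty$ elsewhere. Each $f_r$ has rank $q$, and its largest monotonicity cone is $\R^q_+$. The exponent is $1$ for $r=0$ and $r+m$ for $r\geq1$.
\end{example}

\begin{example}[Smallest eigenvalue]\label{ex:eig}
Identify $\R^q$, $q=k(k+1)/2$, with the symmetric $k\times k$ matrices, $k\geq2$, and let $f$ be the smallest eigenvalue. The exponent is $k-1+m$, which is linear in $k$ although the rank is quadratic.
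\end{example}

\begin{example}[Nearest boundary point]\label{ex:bd}
One of the applications in \cite{CLW} is the problem
\begin{equation}\label{bp}\tag{BP}
 \min g(y)\quad\text{s.t.}\quad y\in\bd P[S],
\end{equation}
where $g$ is convex and $0\in\inter P[S]$. Take the norm
\[
 g(y)=\max\bigl\{(y_1^2+y_2^2)^{1/2},\,|y_3|,\dots,|y_q|\bigr\}.
\]
Finding the farthest boundary point of $P[S]$ in this norm is \eqref{qcp} with $f=-g$, and has exponent $m+1$. Finding the nearest one has exponent $q+m-1$.
\end{example}

The general result is stated in terms of the \emph{curvature rank} $\rho(f)$. This is the largest dimension of the set of extreme points of the polar of a superlevel set of $f$. It vanishes exactly if these level sets are polyhedra. For semialgebraic objectives, under the regularity assumptions of Sections~\ref{sec:form} and~\ref{sec:bd}, we prove the following in Theorems~\ref{thm:qcp} and~\ref{thm:bp} and Corollary~\ref{cor:np}.
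\begin{center}
\begin{tabular}{lccc}
\toprule
level sets & exponent of \eqref{qcp} & exponent of \eqref{bp} & $m$ part of the input\\
\midrule
all polyhedral & $1$ & $1$ & polynomial\\
not all polyhedral & $\rho(f)+m$ & $q-1+m$ & NP-hard\\
\bottomrule
\end{tabular}
\end{center}
The upper bounds are unconditional. For \eqref{qcp} they come from using only extreme normals as weights in the weighted sum scalarization. The main step in the lower bounds is an identity by which a single square controls many independent digits. For \eqref{qcp} the additional digits are stored in the multipliers of the $m$ constraints. For \eqref{bp} they can also be stored in the directions in which $g$ has no curvature.

Low-rank nonconvex problems are the subject of the monograph \cite{KTT}, and an approximation scheme for a class of monotone objectives is due to Mittal and Schulz \cite{MS}. With an unbounded number of constraints, NP-hardness was shown by Pardalos and Vavasis \cite{PV} for $y_1-y_2^2$ and by Matsui \cite{Mat} for $y_1y_2$. For $m=0$ the set $P[S]$ is a zonotope, and listing its $O(n^{q-1})$ vertices is a classical method \cite{AFLS,FFL,OR}. The closest lower bounds also concern $m=0$. Froese, Grillo, Hertrich and Stargalla \cite{FGHS} prove that zonotope non-containment is W[1]-hard in the dimension, and the same is now known for norm maximization over zonotopes, see e.g.\ \cite{Das,DJ}. Under the Exponential Time Hypothesis, these works determine the growth of the exponent with $q$ up to a constant factor. They do not determine it for a given objective in a given dimension. R\"orig, Witte and Ziegler \cite{RWZ}, extending an example of Eppstein, construct zonotopes in $\R^k$ whose planar sections have $\Omega(n^{k-1})$ vertices. The zigzag pattern of hyperplanes in Section~\ref{sec:chain} is of their type. We need weights that fit the section exactly to a parabola, and the way we obtain them is related to the folding constructions in \cite{BN,Yar}.

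Section~\ref{sec:prel} fixes the model of computation and lists the tools we use. The curvature rank is introduced in Section~\ref{sec:form}. Section~\ref{sec:alg} contains the algorithms for \eqref{qcp}, and Section~\ref{sec:low} the matching lower bound. Problem \eqref{bp} is treated in Section~\ref{sec:bd}, and unbounded $m$ in Section~\ref{sec:np}.

\section{Preliminaries}\label{sec:prel}

For a convex set $K$ we write $\ext K$ for its extreme points, $\sigma_K(y):=\sup_{w\in K}w^\tr y$ for its support function and $K^\circ:=\{y\mid\sigma_K(y)\leq1\}$ for its polar. A set is \emph{solid} if it has an interior point. The Euclidean norm is $\|\cdot\|$. The columns of $P$ and $A$ are $P_j$ and $A_j$.

The objective and, unless stated otherwise, the number $m$ are fixed. The input consists of $P,A,b,l,u$ with $S\neq\emptyset$. All entries are integer multiples of $2^{-L}$ of absolute value at most $2^L$, where $L\geq\log_2(2n)$. We count bit operations on a random access machine and write $\tO(n^d)$ for $n^dL^{O(1)}$. A rational number or vector is \emph{short} if it has $O(L)$ bits. A vertex $x$ of $S$ has at most $m$ coordinates strictly between their bounds, so $Px$ is short by Cramer's rule.

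Semialgebraic sets are understood to be defined over the rationals. A first-order formula over the reals is \emph{small} if the number of its variables, the number of its polynomials and their degrees are bounded by constants, and its coefficients are short. We use the following standard facts, see \cite[Chapters 2, 5, 11 and 14]{BPR}.
\begin{enumerate}[(F1)]
\item A small formula can be converted in time $L^{O(1)}$ into an equivalent small formula without quantifiers. In the same time one obtains a cylindrical decomposition of the set it defines into $O(1)$ connected cells, with a sample point in each. Cells and sample points are defined by small formulas. A one-dimensional cell is parametrized continuously by one of the coordinates.
\item A nonzero real number defined by a small formula has absolute value between $2^{-O(L)}$ and $2^{O(L)}$. A non-solid set defined by a small formula lies in the zero set of a nonzero integer polynomial of bounded degree with short coefficients.
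\item A nonempty semialgebraic set contains a point with algebraic coordinates. If it has dimension $r$, then its intersection with a suitable open set is a nonempty smooth $r$-dimensional submanifold.
\end{enumerate}

To \emph{solve} a problem means to compute an optimal solution and the optimal value, with irrational numbers specified by small formulas. The \emph{exponent} of the problem is the infimum of all $d\geq1$ for which it can be solved in time $\tO(n^d)$. SETH \cite{IP} asserts that for each $\gamma>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\gamma)\nu})$.

\begin{proposition}\label{prop:lp}
Given a short vector $w$, a vertex $y$ of $P[S]$ maximizing $w^\tr y$ and some $x\in S$ with $Px=y$ can be found in time $\tO(n)$. If $0\in\inter P[S]$, a maximizing vertex of $P[S]^\circ$ can be found in the same time.
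\end{proposition}
\begin{proof}
We use two results on rational polytopes with a known bound on the bit size of their vertices \cite[Sections 6.4 and 6.5]{GLS}. First, finding an optimal vertex and separating a point are reducible to each other in oracle-polynomial time. Second, a point of the polytope can be written, in oracle-polynomial time, as a convex combination of vertices returned by the optimization oracle.

The zonotope $Z=\{(Px,Ax)\mid l\leq x\leq u\}\subseteq\R^{q+m}$ has short vertices. Linear optimization over $Z$ takes time $\tO(n)$ and returns a pre-image. Hence $L^{O(1)}$ such calls suffice to separate from $Z\cap\{(y,z)\mid z\geq b\}$, and so to optimize over this set and over its projection $P[S]$. Decomposing the optimal point $(y,z)$ into vertices of $Z$ yields $x$. Finally, optimization over $P[S]$ solves the separation problem for $P[S]^\circ$.
\end{proof}

\section{Problem formulation}\label{sec:form}

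Let $U_\tau:=\{y\in\R^q\mid f(y)\geq\tau\}$. The quasi-concave function $f\not\equiv-\infty$ is required to satisfy:
\begin{enumerate}
\item[(S)] The set $\{(y,\tau)\in\R^{q+1}\mid f(y)\geq\tau\}$ is semialgebraic.
\item[(R)] For every real $\tau<\sup f$, the set $U_\tau$ is closed and solid.
\end{enumerate}
Condition (R) holds for every continuous $f$, and also in Examples~\ref{ex:prod} and~\ref{ex:min}. No monotonicity is assumed.

For $\tau<\sup f$ choose $p\in\inter U_\tau$. The polar $K=(U_\tau-p)^\circ$ is compact and contains $0$. With $X_\tau:=\ext K$ we have
\begin{equation}\label{eq:member}
 y\in U_\tau\iff\sigma_K(y-p)\leq1\iff w^\tr(y-p)\leq1\ \text{ for all }w\in X_\tau .
\end{equation}
Replacing $p$ by $p'$ transforms $K$ by the projective map $w\mapsto w/(1-w^\tr(p'-p))$, which preserves extreme points. Thus the \emph{curvature rank}
\[
 \rho(f):=\max_{\tau<\sup f}\dim X_\tau\in\{0,\dots,q-1\}
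\]
is well defined. A zero-dimensional semialgebraic set is finite. Hence $\rho(f)=0$ if and only if all $U_\tau$ with $\tau<\sup f$ are polyhedra.

\begin{example}
The polar of an intersection of sets containing $0$ in their interior is the convex hull of their polars. This gives $\rho(f_r)\leq r$ in Example~\ref{ex:min}. Equality holds, because each boundary point with a unique supporting hyperplane exposes a point of the polar, and the surface $y_1\cdots y_{r+1}=1$ has an $r$-dimensional family of tangent hyperplanes. Example~\ref{ex:prod} is the case $r=q-1$. In Example~\ref{ex:eig}, the choice $p=(\tau+1)I$ gives $X_\tau=\{0\}\cup\{-vv^\tr\mid\|v\|=1\}$, so $\rho(f)=k-1$. In Example~\ref{ex:bd}, the extreme points of the dual unit ball form a circle and a finite set, so $\rho(-g)=1$.
\end{example}

The next result explains the name. Together with \eqref{eq:member} it shows that, if $\rho(f)\geq1$, some $(\rho(f)+1)$-dimensional section of a level set agrees with a paraboloid to second order at one point.

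\begin{proposition}\label{prop:curv}
Let $K\subseteq\R^q$ be compact, convex and semialgebraic (real coefficients are allowed here), with $0\in K$ and $r:=\dim\ext K\geq1$. Then there are $y^0\in\R^q$ and $E\in\R^{q\times r}$ such that
\begin{equation}\label{eq:curv}
 \sigma_K(y^0+Ev)=1+\|v\|^2+O(\|v\|^3)\qquad(v\to0).
\end{equation}
\end{proposition}
\begin{proof}
Let $\Omega\not\ni0$ be an open set such that $\Omega\cap\ext K$ is a nonempty smooth $r$-dimensional submanifold. The exposed points of $K$ are dense in $\ext K$ by Straszewicz's theorem \cite[Theorem 18.6]{Roc}. So some $\bar w\in\Omega$ is the unique maximizer of a linear function $a^\tr w$ on $K$. For $\kappa>0$ let $w^0$ maximize $a^\tr w+\kappa\|w\|^2$ on $K$. By compactness, $w^0\in\Omega$ if $\kappa$ is small. For $y^0:=a+2\kappa w^0$, maximality of $w^0$ reads
\begin{equation}\label{eq:growth}
 (y^0)^\tr(w-w^0)\leq-\kappa\|w-w^0\|^2\qquad(w\in K).
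\end{equation}
In particular $w^0\in\ext K$, and $w=0$ gives $(y^0)^\tr w^0>0$. Rescale $y^0$ and $\kappa$ so that $(y^0)^\tr w^0=1$.

Let $\zeta\mapsto w(\zeta)$ be a local parametrization of $\ext K$ with $w(0)=w^0$, and let $D\in\R^{q\times r}$ be its derivative at $0$. By \eqref{eq:growth}, the function $(y^0)^\tr w(\zeta)$ has a nondegenerate maximum at $0$. Hence $D^\tr y^0=0$, and after a linear change of $\zeta$ this function equals $1-\frac14\|\zeta\|^2+O(\|\zeta\|^3)$. The columns of $D$ and $w^0$ are linearly independent, so there is $E$ with $E^\tr D=I$ and $E^\tr w^0=0$. Then
\[
 (y^0+Ev)^\tr w(\zeta)=1+\|v\|^2-\|v-\zeta/2\|^2+O(\|\zeta\|^3+\|v\|\|\zeta\|^2).
\]
The choice $\zeta=2v$ gives ``$\geq$'' in \eqref{eq:curv}. Conversely, $\sigma_K(y^0+Ev)$ is attained at an extreme point $w$, and \eqref{eq:growth} implies $\kappa\|w-w^0\|^2\leq(Ev)^\tr(w-w^0)$. For small $v$ we thus have $w=w(\zeta)$ with $\|\zeta\|=O(\|v\|)$, which gives ``$\leq$''.
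\end{proof}

\section{Algorithms for QCP}\label{sec:alg}

We first reduce minimization to a test for a single level. The test is then implemented for $\rho(f)=0$ and for $\rho(f)\geq1$.

\subsection{Reduction to level tests}

Let $V\subseteq\R^q$ be a finite set of short points and $R=\conv V$. By quasi-concavity, $f^*:=\min_Rf$ is attained in $V$. A \emph{level test} receives a short number $\tau<\sup f$. It returns some $y\in V$ with $f(y)<\tau$, or it reports that $f^*\geq\tau$. For such $\tau$ we take $p$ to be a sample point of $\inter U_\tau$, so that $X_\tau$ is defined by a small formula.

\begin{proposition}\label{prop:level}
Assume {\rm(S)} and {\rm(R)}.
\begin{enumerate}[(i)]
\item Given one point of $V$, a minimizer of $f$ on $R$ can be found with $O(L)$ level tests.
\item There is $\gamma=2^{-O(L)}$ with the following property. If $\tau$ is short and $f^*<\tau<\sup f$, then there is $w\in X_\tau$ such that every $y\in R$ with $w^\tr y>\sigma_R(w)-\gamma$ satisfies $f(y)<\tau$.
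\end{enumerate}
\end{proposition}
\begin{proof}
(i) By (F2) there is an integer $M=2^{O(L)}$ such that the finite values of $f$ on $V$ lie in $(-M,M)$ and distinct ones differ by more than $1/M$. Strictly between any two distinct values, finite or not, there is then a point of the grid $M^{-1}\Z\cap[-M,M]$. Let $\bar y\in V$ be given. Among the grid points below $f(\bar y)$, find by bisection the least one at which the test returns a point. That point is optimal, since otherwise a smaller grid point would exceed $f^*$. If there is no such grid point, $\bar y$ is optimal for the same reason.

(ii) Let $y^*\in V$ be a minimizer and let $w\in X_\tau$ attain $\sigma_K(y^*-p)$. The number $\sigma_K(y^*-p)-1$ is positive by \eqref{eq:member}, so it is at least $\gamma=2^{-O(L)}$ by (F2). Every $y$ as in the statement has $w^\tr(y-p)>1$.
\end{proof}

\begin{corollary}\label{cor:poly}
Assume {\rm(S)}, {\rm(R)} and $\rho(f)=0$. Then $f$ can be minimized over a polytope $R$ with short vertices in time $L^{O(1)}$, using $O(L)$ calls to an oracle that returns a vertex of $R$ maximizing a short linear function.
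\end{corollary}
\begin{proof}
The set $X_\tau$ has $O(1)$ elements. For each $w\in X_\tau$, call the oracle with a short $w'$ satisfying $\|w-w'\|\max_{y\in R}\|y\|<\gamma/2$, and evaluate $f$ at the result. By Proposition~\ref{prop:level}(ii), this is a level test.
\end{proof}

\subsection{A level test for curved level sets}

Now let $\rho(f)\geq1$, $d:=\rho(f)+m$ and $V:=P[\vertex S]$. The set $W:=X_\tau\times\R^m_+$ of weights and multipliers has dimension at most $d$. For a small perturbation $\xi\in\R^n$ we define the reduced costs and their zero sets by
\[
 r_j(w,\lambda):=w^\tr P_j+\lambda^\tr A_j-\xi_j,\qquad
 W_J:=\{(w,\lambda)\in W\mid r_j(w,\lambda)=0\text{ for }j\in J\}.
\]

\begin{proposition}\label{prop:generic}
In time $\tO(n)$ one can compute short numbers $\xi_1,\dots,\xi_n$ with $\sum_j|\xi_j|(u_j-l_j)<\gamma$ such that $W_J=\emptyset$ if $|J|=d+1$, and $\dim W_J\leq1$ if $|J|=d-1$.
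\end{proposition}
\begin{proof}
Consider the map $W\to\R^J$, $(w,\lambda)\mapsto(w^\tr P_j+\lambda^\tr A_j)_{j\in J}$. If $|J|=d+1$, its image is not solid. If $|J|=d-1\geq1$, the points whose fibre has dimension at least two form a set of dimension at most $d-2$, which again is not solid. (For $|J|=d-1=0$ there is nothing to prove.) Both sets are defined by small formulas, since a semialgebraic set has dimension at least two exactly if one of its projections onto two coordinates is solid. By (F2), it is enough to ensure $\pi_J((\xi_j)_{j\in J})\neq0$ for certain nonzero integer polynomials $\pi_J$ with short coefficients and degree less than a constant $D\geq2$.

We set
\[
 \xi_j:=\sum_{k=0}^dj^k\,\theta^{D^k}.
\]
The linear map $(t_0,\dots,t_d)\mapsto(\sum_kj^kt_k)_{j\in J}$ is onto, by Vandermonde's determinant. Its composition with $\pi_J$ is therefore a nonzero integer polynomial of degree less than $D$. Its coefficients are bounded by some $H=2^{O(L)}$ that does not depend on $J$. The substitution $t_k=\theta^{D^k}$ sends distinct monomials to distinct powers of $\theta$. The resulting univariate polynomial is nonzero and has no root in $(0,1/(1+H))$. So $\theta=2^{-\kappa L}$ meets all requirements if the constant $\kappa$ is large enough.
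\end{proof}

To $(w,\lambda)\in W$ we attach the possibly empty face
\[
 F(w,\lambda):=\{x\in S\mid x_j=u_j\text{ if }r_j(w,\lambda)>0,\ \ x_j=l_j\text{ if }r_j(w,\lambda)<0\}
\]
of $S$. It depends only on the signs of the reduced costs, and it leaves at most $d$ variables free. Its \emph{record} consists of the free indices and the sum of $x_j(P_j,A_j)$ over the fixed ones. To \emph{inspect} the face means to check whether one of its $O(1)$ vertices $x$ has $f(Px)<\tau$, and to stop and return $x$ if so. Given the record, the check takes time $L^{O(1)}$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Level test for $\rho(f)\geq1$}\label{alg:test}
\KwIn{$P,A,b,l,u$ and a short $\tau<\sup f$}
\KwOut{a vertex $x$ of $S$ with $f(Px)<\tau$, if there is one}
compute a small formula for $W$, and $\xi$ as in Proposition~\ref{prop:generic}\;
\ForEach{$J\subseteq\{1,\dots,n\}$ with $|J|\leq d-1$}{
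 compute a cylindrical decomposition of $W_J$\;
 \eIf{$|J|<d-1$}
 {inspect $F(w,\lambda)$ for each sample point $(w,\lambda)$\;}
 {inspect $F(w,\lambda)$ for each sign vector that occurs on $W_J$\;}
}
report $f^*\geq\tau$\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
Assume {\rm(S)} and {\rm(R)}. Then \eqref{qcp} can be solved in time $\tO(n)$ if $\rho(f)=0$, and in time $\tO(n^{\rho(f)+m})$ otherwise.
\end{theorem}
\begin{proof}
The first case follows from Corollary~\ref{cor:poly} and Proposition~\ref{prop:lp}. In the second case, by Proposition~\ref{prop:level}(i), we have to show that Algorithm~\ref{alg:test} is correct and runs in time $\tO(n^d)$.

Let $f^*<\tau$ and take $w$ from Proposition~\ref{prop:level}(ii). Let $x^*$ maximize $(P^\tr w-\xi)^\tr x$ on $S$, with optimal multipliers $\lambda\geq0$ for $Ax\geq b$. The bound on $\xi$ gives $w^\tr Px^*>\sigma_{P[S]}(w)-\gamma$, hence $f(Px^*)<\tau$. Complementary slackness gives $x^*\in F(w,\lambda)$.

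We now use a standard argument on sign conditions, compare \cite[Chapter 13]{BPR}. Among the points of $W$ whose face contains $x^*$, choose $(\bar w,\bar\lambda)$ such that $J:=\{j\mid r_j(\bar w,\bar\lambda)=0\}$ is as large as possible. The points of $W_J$ with the same sign vector as $(\bar w,\bar\lambda)$ form a relatively open subset of $W_J$. This subset is also relatively closed. Indeed, the face of a limit point still contains $x^*$, so no further reduced cost can vanish there. The sign vector is thus constant on the connected component of $W_J$ containing $(\bar w,\bar\lambda)$.

If $|J|<d-1$, this component contains a sample point. If $|J|\geq d-1$, it lies in $W_{J'}$ for some $J'\subseteq J$ with $|J'|=d-1$. In both cases the algorithm inspects $F(\bar w,\bar\lambda)$ unless it has stopped before. By quasi-concavity, this face has a vertex $x$ with $f(Px)\leq f(Px^*)<\tau$.

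There are $O(n^{d-1})$ sets $J$, and the record at a single point is computed in time $\tO(n)$. For $|J|=d-1$, the set $W_J$ consists of $O(1)$ points and arcs. Along an arc, the sign of each $r_j$ is a step function of the parameter with $O(1)$ breakpoints, each defined by a small formula. We sort all $O(n)$ breakpoints and move along the arc, updating the record at each change of sign. So each $J$ costs $\tO(n)$.
\end{proof}

\section{Lower bound for QCP}\label{sec:low}

We encode a Boolean formula in a sum of functions of one linear form each. This sum then serves as a small perturbation of an instance with very many optimal vertices. Except in Proposition~\ref{prop:code}, the implied constants in the constructions of this section and the next do not depend on $d$ or $m$.

\subsection{Encoding a formula}

Let $N\geq2$ and $T\geq d$ be powers of two. A \emph{code} with parameters $(d,N,T)$ for a Boolean formula $\Phi$ is a function
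\[
 \Psi(z)=\sum_j\psi_j(a_j^\tr z)\qquad(z\in\Z^d),
\]
where $a_j\in\Z^d$ and the $\psi_j\colon\Z\to\Z$ are periodic and given by tables, such that:
\begin{enumerate}[(C1)]
\item The number of terms, the norms $\|a_j\|_1$, the periods and the values $|\psi_j|$ are at most $T$.
\item The quadratic form $\sum_j(a_j^\tr z)^2$ is diagonal, say $\sum_i\mu_iz_i^2$.
\item If $\Phi$ is satisfiable, then $\Psi(z)\leq-1$ for some $z\in\{0,\dots,N-1\}^d$. Otherwise $\Psi\geq1$ on $\Z^d$.
\end{enumerate}
We build codes by Chinese remaindering. For an earlier use of this device to lower the dimension in reductions from SETH, see \cite{Chen}.

\begin{proposition}\label{prop:code}
Let $\Phi$ be a $k$-CNF formula in $\nu$ variables, with $k$ fixed.
\begin{enumerate}[(i)]
\item For fixed $d$, a code with $N=2^{\nu/d+o(\nu)}$ and $T=2^{o(\nu)}$ can be computed in time $2^{o(\nu)}$.
\item For $d\geq\nu$, a code with $N=2$ and $T=d^{O(1)}$ can be computed in time $d^{O(1)}$.
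\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $\ell=\lceil\sqrt{\nu/d}\,\rceil$. For large $\nu$ there are $\ell$ distinct primes between $2^\ell$ and $2^{\ell+1}$. Label the variables by distinct triples $(i,p,t)$, where $1\leq i\leq d$, $p$ is one of these primes and $0\leq t<\ell$. A point $z\in\Z^d$ assigns to the variable $(i,p,t)$ the coefficient of $2^t$ in the binary expansion of $z_i\bmod p$. By the Chinese remainder theorem, every assignment comes from some $z\in\{0,\dots,N-1\}^d$, where $N=2^{\ell(\ell+1)}$.

Fix a clause, and let $\chi(z)\in\{0,1\}$ indicate that it is violated. Then $\chi$ depends only on coordinates $z_i$ with $i$ in a set $I$ of size at most $k$, and only on their residues modulo an odd number $M\leq2^{k(\ell+1)}$. Fourier expansion on $(\Z/M\Z)^I$ gives
\[
 \chi(z)=\sum_a\operatorname{Re}\bigl(\hat\chi(a)\exp(2\pi\mathrm{i}\,a^\tr z/M)\bigr),\qquad|\hat\chi(a)|\leq1,
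\]
where $a$ runs through the integer vectors supported on $I$ with $|a_i|<M/2$. This set of vectors is invariant under changing the sign of any coordinate, which yields (C2).

Summing over the clauses expresses the number of violated clauses by $T_0\leq(2\nu+1)^k2^{k^2(\ell+1)}$ terms. Multiply each term by $4T_0$, replace its table entries by integers at distance at most $1$, and add the constant term $-2T_0$. The resulting sum is at most $-T_0$ if $z$ satisfies $\Phi$, and at least $T_0$ otherwise. This gives (C3), and (C1) holds with $T=2^{O(\sqrt\nu)}$.

(ii) Give the $i$-th variable the last binary digit of $z_i\bmod3$, and argue in the same way with $M=3$.
\end{proof}

For $t\in\R$ let
\[
 \dz{t}:=\dist(t,\Z),\qquad\omega(t):=\dz{t}(1-\dz{t}),\qquad\Lambda(t):=t^2+\omega(t).
\]
The function $\Lambda$ is the piecewise linear interpolant of $t^2$ at the integers, and its slope jumps by $2$ at each of them. The function $\omega$ is even, $1$-periodic and $1$-Lipschitz. It is subadditive, being a concave increasing function of $\dz{t}$ that vanishes at $0$. Moreover,
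\[
 \omega(t)\geq\tfrac12\dz{t},\qquad\omega(t)=\tfrac14-\dz{t-\tfrac12}^2,\qquad\omega(t)=t-t^2\ \text{ on }[0,1].
\]
A \emph{convex ridge sum} is a finite sum of functions $\phi(a^\tr s+a_0)$, where $\phi\colon\R\to\R$ is convex and piecewise linear with breakpoints in $\frac12\Z$. Affine terms are included.

\begin{proposition}\label{prop:ext}
Let $\Psi$ be a code, $o\in\{0,\frac12\}^d$, $\varsigma\in\{-1,1\}$ and $\Gamma:=8T^4$. There is a function $\tilde\Psi\colon\R^d\to\R$ such that $\tilde\Psi(z+o)=\varsigma\Psi(z)$ on $\Z^d$, $\tilde\Psi$ is $\Gamma$-Lipschitz with respect to $\|\cdot\|_1$, and $\tilde\Psi(z)+\Gamma\sum_i\Lambda(z_i)$ is a convex ridge sum.
\end{proposition}
\begin{proof}
Extend each $\psi_j$ to $\R$ by linear interpolation and set
\[
 \tilde\Psi(z):=\sum_j(\varsigma\psi_j+2T\omega)\bigl(a_j^\tr(z-o)\bigr)-2T\sum_i\mu_i\bigl(\omega(z_i)-\omega(o_i)\bigr).
\]
The values on $\Z^d+o$ are as claimed. Since $\mu_i\leq T^3$, the Lipschitz constant is at most $4T^3+2T^4\leq\Gamma$. By (C2), replacing $\omega$ by $\Lambda$ throughout changes the expression only by an affine function. The functions $\varsigma\psi_j+2T\Lambda$ are convex, because the slope jumps of $\psi_j$ have absolute value at most $4T$. Finally, $2T\mu_i\leq\Gamma$.
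\end{proof}

\subsection{Many digits from one square}\label{sec:chain}

Fix $\alpha\in\{\frac14,\frac12\}$ and $h\in\{1,\dots,d\}$, and put $\beta:=\alpha/N$. For $s\in\R^d$ define
\[
 t_i:=\begin{cases}s_{i-1}/N&\text{if }2\leq i\leq h,\\0&\text{otherwise,}\end{cases}
 \qquad z_i:=s_i-\alpha t_i,\qquad c_i:=\beta^{2\max\{h-i,0\}}.
\]
The map $s\mapsto z$ is a linear bijection. We have $s_i=z_i+\beta s_{i-1}$ for $2\leq i\leq h$, so
\begin{equation}\label{eq:digits}
 s_h=\sum_{i=1}^h\beta^{h-i}z_i .
\end{equation}
Thus $z_1,\dots,z_h$ play the role of digits of $s_h$. Consider the convex ridge sum
\[
 G_0(s):=\sum_{i=1}^dc_i\bigl((1-\alpha)\Lambda(z_i)+\alpha\Lambda(z_i+t_i)-\alpha t_i\bigr).
\]

\begin{proposition}\label{prop:chain}
If $s_1,\dots,s_{h-1}\in[0,N]$, then
\[
 G_0(s)=\sum_{i=h}^ds_i^2+\sum_{i=1}^dc_ie_i,\qquad\text{where}\quad
 e_i:=(1-\alpha)\omega(z_i)+\alpha\omega(z_i+t_i)-\alpha\omega(t_i).
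\]
\end{proposition}
\begin{proof}
As $t_i\in[0,1]$, we have
\[
 (1-\alpha)z_i^2+\alpha(z_i+t_i)^2-\alpha t_i=s_i^2-\alpha^2t_i^2-\alpha\omega(t_i).
\]
Hence the $i$-th term of $G_0$ is $c_i(s_i^2-\alpha^2t_i^2+e_i)$. For $2\leq i\leq h$ we have $c_i\alpha^2t_i^2=c_{i-1}s_{i-1}^2$, so the squares telescope.
\end{proof}

Given a code, we put $\eps:=c_1/\Gamma^3$. Note that $c_1\leq c_i$ for all $i$, that $\eps\Gamma\leq c_1/4$, and that $d\leq\Gamma$.

The convex ridge sums below are made finite by \emph{truncation}. In each term, $\phi$ is replaced by the maximum of those of its affine pieces that are active for some $s\in[0,N]^d$. This does not change the sum on $[0,N]^d$ and does not increase it elsewhere. A convex piecewise linear function of one variable with finitely many breakpoints is an affine function plus a nonnegative combination of absolute values. The truncated sum therefore has the form
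\begin{equation}\label{eq:zono}
 G(s)=g_1^\tr(1,s)+\sum_{j=2}^n|g_j^\tr(1,s)|=\max_{x\in\mathcal B}\sum_{j=1}^nx_j\,g_j^\tr(1,s),
 \qquad\mathcal B:=\{1\}\times[-1,1]^{n-1}.
\end{equation}
We call such a function, or a problem instance, \emph{moderate} if $n\leq NT^{O(1)}$, its data are dyadic with $L=O(d\log N+\log T)$, and it is computed from the code in time $N(TL)^{O(1)}$. The sums we truncate have $O(T)$ terms, whose arguments range over intervals of length $O(NT)$. Their slopes and coefficients are dyadic with $O(d\log N+\log T)$ bits. So their truncations are moderate.

\subsection{Concave quadratic objectives}

\begin{proposition}\label{prop:quad}
Let $d=m+r$ with $r\geq1$. From a code for $\Phi$ one obtains moderate data $A\in\R^{m\times n}$, $Y\in\R^{r\times n}$, $\eta\in\R^n$ and a number $\eps=2^{-O(L)}$ such that $S=\{x\in\mathcal B\mid Ax\geq0\}$ is nonempty and
\[
 \min_{x\in S}\bigl(\eta^\tr x-\|Yx\|^2\bigr)\quad
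 \begin{cases}\leq-\eps&\text{if $\Phi$ is satisfiable,}\\ \geq\eps/2&\text{otherwise.}\end{cases}
\]
\end{proposition}
\begin{proof}
Take $\alpha=\frac12$ and $h=m+1$, and write $s=(\lambda,v)\in\R^m\times\R^r$. Let $I=\{2,\dots,h\}$. Set $o_i=0$ for $i\in I$ and $o_i=\frac12$ for the other $r$ indices. Take $\tilde\Psi$ from Proposition~\ref{prop:ext} with $\varsigma=-1$, and define
\[
 G_1(s):=G_0(s)-\tfrac14\sum_{i\notin I}c_i+\eps\Bigl(\tilde\Psi(z)-\Gamma\sum_{i\in I}\dz{z_i}\Bigr).
\]
The function $\Lambda-\dz{\cdot}$ is convex, and $G_0$ contains each $\Lambda(z_i)$ with weight at least $c_1/2\geq2\eps\Gamma$. So $G_1$ is a convex ridge sum. Let $G$ be its truncation. We establish two claims.

\smallskip\noindent
(a) \emph{If $\Phi$ is unsatisfiable, then for each $v\in\R^r$ there is $\lambda\geq0$ with $G(\lambda,v)\leq\|v\|^2-\eps/2$.}

For $i=h,h-1,\dots,2$ set $s_{i-1}:=2N\dz{s_i}\in[0,N]$. Then $z_i=s_i-\dz{s_i}$ and $z_i+t_i=s_i+\dz{s_i}$. One of these two numbers is an integer, so $e_i=0$ for $i\in I$. For $i\notin I$ we have $e_i=\omega(z_i)=\frac14-\delta_i^2$, where $\delta_i:=\dz{z_i-\frac12}$. Comparing $z$ with a nearest point of $\Z^d+o$ gives
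\[
 \tilde\Psi(z)-\Gamma\sum_{i\in I}\dz{z_i}\leq-1+\Gamma\sum_{i\notin I}\delta_i .
\]
By Proposition~\ref{prop:chain} and $G\leq G_1$,
\[
 G(\lambda,v)-\|v\|^2\leq-\eps+\sum_{i\notin I}(\eps\Gamma\delta_i-c_i\delta_i^2)\leq-\eps+\frac{r\eps^2\Gamma^2}{4c_1}\leq-\frac\eps2 .
\]

\smallskip\noindent
(b) \emph{If $s^*=(\lambda^*,v^*)$ corresponds to $z^*\in\{0,\dots,N-1\}^d+o$, then}
\[
 \min_{\lambda\geq0}G(\lambda,v^*)=\|v^*\|^2-\eps\Psi(z^*-o).
\]

By induction, $\beta^{i-1}/2\leq s^*_i\leq N-\frac12$ for $i\leq h$, and $s_i^*=z_i^*$ for $i>h$. So $s^*$ is an interior point of $[0,N]^d$, and $G=G_1$ near $s^*$. Proposition~\ref{prop:chain} shows that $G(s^*)$ equals the right-hand side. Since $G$ is convex, it remains to check that its one-sided derivative at $s^*$ is nonnegative in every direction $(\dot\lambda,0)$. We denote such derivatives by dots.

We have $\dot e_i=0$ for $i\notin I$, because $\omega'(\frac12)=0$. Let $i\in I$. Then $z_i^*$ is an integer. Since $\beta=1/(2N)$, the bounds on $s^*_{i-1}$ give $\min\{t^*_i,1-t^*_i\}\geq\beta^{i-1}$. Hence
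\[
 \dot e_i=\tfrac12\bigl(|\dot z_i|+(1-2t^*_i)\dot z_i\bigr)\geq\beta^{i-1}|\dot z_i| .
\]
Put $\Sigma:=\sum_{i\in I}\beta^{1-i}|\dot z_i|$. As $c_i\beta^{i-1}=c_1\beta^{1-i}$, we obtain $\dot G_0\geq c_1\Sigma$. From $\dot s_h=0$ and \eqref{eq:digits} we get $|\dot z_1|\leq\Sigma$, and $\dot z_i=0$ for $i>h$. So $\|\dot z\|_1\leq2\Sigma$. The last term of $G_1$ is $2\eps\Gamma$-Lipschitz in $z$, whence $\dot G\geq(c_1-4\eps\Gamma)\Sigma\geq0$. This proves (b).

\smallskip
By \eqref{eq:zono} we can write $G(\lambda,v)=\max_{x\in\mathcal B}(\lambda^\tr Ax+2v^\tr Yx-\eta^\tr x)$. Linear programming duality gives
\[
 \inf_{\lambda\geq0}G(\lambda,v)=\sup_{x\in S}\,(2v^\tr Yx-\eta^\tr x).
\]
This is finite for $v=v^*$ by (b), so $S\neq\emptyset$. Subtracting $\|v\|^2$ and maximizing over $v$ turns the right-hand side into $\max_{x\in S}(\|Yx\|^2-\eta^\tr x)$. The assertion now follows from (a), (b) and (C3).
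\end{proof}

Without the perturbation, that is, for $\eps=0$, the same proof gives $n=O(dN)$ and an image $\{(Yx,\eta^\tr x)\mid x\in S\}$ that lies above the paraboloid and touches it in the $N^d$ points $(v^*,\|v^*\|^2)$. For $r=q-1$ these are the $\Omega(n^{q+m-1})$ vertices mentioned in the introduction.

\subsection{General objectives}

\begin{proposition}\label{prop:qcp}
Assume {\rm(S)}, {\rm(R)} and $\rho(f)\geq1$. There is an algebraic number $\tau$, depending only on $f$, with the following property. Every code for $\Phi$ with $d=\rho(f)+m$ yields a moderate instance of \eqref{qcp} whose optimal value is less than $\tau$ if and only if $\Phi$ is satisfiable.
\end{proposition}
\begin{proof}
Let $r=\rho(f)$. By Proposition~\ref{prop:curv}, there are $\tau<\sup f$, $p\in\inter U_\tau$, $y^0$ and $E\in\R^{q\times r}$ such that \eqref{eq:curv} holds for $K=(U_\tau-p)^\circ$. These conditions are semialgebraic in $(\tau,p,y^0,E)$. By (F3) we may fix an algebraic solution.

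Take $S,Y,\eta,\eps$ from Proposition~\ref{prop:quad}, and let $C=2^{O(L)}$, $C\geq1$, bound $|\eta^\tr x|$ and $\|Yx\|$ on $\mathcal B$. For $\delta>0$ define the matrix $\bar P$ by
\[
 \bar Px:=x_1p+(x_1-\delta^2\eta^\tr x)\,y^0+\delta EYx .
\]
Recall that $x_1=1$ on $\mathcal B$. If $\delta C$ is small, homogeneity of $\sigma_K$ and \eqref{eq:curv} give
\[
 \sigma_K(\bar Px-p)=1-\delta^2\bigl(\eta^\tr x-\|Yx\|^2\bigr)+O(\delta^3C^3)\qquad(x\in\mathcal B).
\]
Choose $\delta=2^{-O(L)}$ such that the error term is at most $\delta^2\eps/8$ in absolute value. Since $\sigma_K$ is Lipschitz, we can round $\bar P$ to a dyadic matrix $P$ with $O(L)$ bits per entry so that the left-hand side changes by at most $\delta^2\eps/8$ on $\mathcal B$. Then $\sigma_K(Px-p)>1$ for some $x\in S$ if and only if $\Phi$ is satisfiable. By \eqref{eq:member}, this inequality means $f(Px)<\tau$.
\end{proof}

\begin{theorem}\label{thm:qcp}
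Let $f$ be quasi-concave with {\rm(S)} and {\rm(R)}, and let $m\geq0$. If $\rho(f)=0$, the exponent of \eqref{qcp} is $1$. If $\rho(f)\geq1$ and SETH holds, it is $\rho(f)+m$.
\end{theorem}
\begin{proof}
In view of Theorem~\ref{thm:upper}, let $\rho(f)\geq1$ and $d=\rho(f)+m\geq2$, and suppose that time $\tO(n^{d-\gamma})$ suffices for some $\gamma\in(0,1]$. For any fixed $k$, Propositions~\ref{prop:code}(i) and~\ref{prop:qcp} transform a $k$-CNF formula, in time $2^{\nu/d+o(\nu)}$, into an instance with $n\leq2^{\nu/d+o(\nu)}$ and $L=O(\nu)$. Solving it decides satisfiability in time $2^{(1-\gamma/d)\nu+o(\nu)}$. Since $\gamma/d$ does not depend on $k$, this contradicts SETH.
\end{proof}

\section{Extension to minimization over the boundary}\label{sec:bd}

We turn to \eqref{bp}, for inputs such that $Q:=P[S]$ contains $0$ in its interior. The assumption on the objective is:
\begin{enumerate}
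\item[(G)] The function $g\colon\R^q\to\R$ is convex and semialgebraic, and $0$ is its only minimizer.
\end{enumerate}
This covers all semialgebraic norms, as well as the function $y^\tr y$ used in \cite[Section 7.4]{CLW}. For $\tau>g(0)$, the set $K_\tau:=\{y\mid g(y)\leq\tau\}$ is compact, and its interior is $\{y\mid g(y)<\tau\}$. Moreover, $g$ increases strictly along rays from $0$. Consequently, \eqref{bp} has the same solutions as minimizing $g$ over $\R^q\setminus\inter Q$, and
\begin{equation}\label{eq:contain}
 \min_{y\in\bd Q}g(y)\geq\tau\iff K_\tau\subseteq Q .
\end{equation}

\begin{proposition}\label{prop:bpupper}
Assume {\rm(G)}. Then \eqref{bp} can be solved in time $\tO(n)$ if all $K_\tau$ are polytopes, and in time $\tO(n^{q+m-1})$ otherwise.
\end{proposition}
\begin{proof}
Let $f_g(w):=\inf\{g(y)\mid w^\tr y\geq1\}$, which up to sign is the quasi-conjugate of Thach \cite{Tha}. Suppose that $Q=\{y\mid w^\tr y\leq1\text{ for }w\in V\}$ with $V$ finite. Then $\R^q\setminus\inter Q$ is the union of the half-spaces $w^\tr y\geq1$, $w\in V$. So it is enough to minimize $f_g$ over $V$ and then, by (F1), $g$ over the best half-space.

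The superlevel set of $f_g$ at $\tau$ is $\R^q$ for $\tau\leq g(0)$ and $K_\tau^\circ$ for $\tau>g(0)$. Hence $f_g$ is quasi-concave and satisfies (S) and (R). If all $K_\tau$ are polytopes, then $\rho(f_g)=0$, and Corollary~\ref{cor:poly} and Proposition~\ref{prop:lp} apply with $V=\vertex Q^\circ$.

Otherwise $q\geq2$. Put $d=q+m-1$, and let $\bar\zeta\in\R^m$ be a short positive vector with $Ax-b\leq\bar\zeta$ on the box. The zonotope
\[
 Z=\{(Px,Ax-\zeta)\mid l\leq x\leq u,\ 0\leq\zeta\leq\bar\zeta\}\subseteq\R^{d+1}
\]
is solid and has at most $n+m$ generators, and $Q=\{y\mid(y,b)\in Z\}$. Each facet of $Z$ is parallel to $d$ linearly independent generators. It therefore appears as an edge when $Z$ is projected along $d-1$ of them. There are $O(n^{d-1})$ such projections, and the edges of each are found in time $\tO(n)$ by sorting the projected generators by angle. This yields a suitable set $V$ of short vectors in time $\tO(n^d)$.
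\end{proof}

A single curved direction of a single level set already makes this enumeration optimal. The reason is the following variant of Proposition~\ref{prop:quad}, in which all $d$ digits belong to one square.

\begin{proposition}\label{prop:min}
From a code for $\Phi$ one obtains a moderate function $G$ of the form \eqref{eq:zono} and a number $\eps=2^{-O(L)}$ such that $\min_{s\in[0,N]^d}(G(s)-s_d^2)$ is at most $-\eps$ if $\Phi$ is satisfiable, and at least $\eps$ otherwise.
\end{proposition}
\begin{proof}
Take $\alpha=\frac14$, $h=d$, $o=0$ and $\varsigma=1$. As $\eps\Gamma\leq c_1/4$, the function $G_0(s)+\eps\tilde\Psi(z)$ is a convex ridge sum. Let $G$ be its truncation. Since $\omega$ is even and subadditive, $|\omega(z_i+t_i)-\omega(t_i)|\leq\omega(z_i)$. It follows that $\frac14\dz{z_i}\leq e_i\leq\omega(z_i)$. For $s\in[0,N]^d$ and a point $\hat z\in\Z^d$ nearest to $z$, Proposition~\ref{prop:chain} gives
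\[
 G(s)-s_d^2\geq\tfrac14c_1\|z-\hat z\|_1+\eps\Psi(\hat z)-\eps\Gamma\|z-\hat z\|_1\geq\eps\Psi(\hat z),
\]
with equality throughout if $z=\hat z$. Every $z\in\{0,\dots,N-1\}^d$ corresponds to some $s\in[0,N]^d$. Now apply (C3).
\end{proof}

\begin{proposition}\label{prop:bp}
Assume {\rm(G)}, and let some $K_\tau$ not be a polytope. There is an algebraic number $\tau$, depending only on $g$, with the following property. Every code for $\Phi$ with $d=q+m-1$ yields a moderate instance of \eqref{bp} with $0\in\inter Q$ whose optimal value is less than $\tau$ if and only if $\Phi$ is satisfiable.
\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:curv} to a non-polyhedral $K=K_\tau$, and let $y^1$ be the first column of $E$. Then $\sigma_K(y^0+ty^1)=1+t^2+O(|t|^3)$, so $y^0$ and $y^1$ are linearly independent. Extend them to a basis $y^0,\dots,y^{q-1}$. By (F3), we may assume that $\tau$ and the basis are algebraic.

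For $0<\delta\leq1$ we identify $\bar s=(s_0,s)\in\R^{d+1}$ with $(w,\lambda)\in\R^q\times\R^m$ through the linear bijection
\[
 w=s_0y^0+\delta s_dy^1+\delta^3\sum_{i=2}^{q-1}s_{m+i-1}y^i,\qquad\lambda=(s_1,\dots,s_m).
\]
Put $\varphi(\bar s):=\sigma_K(w)$. If $\delta N$ is small, then $\varphi(1,s)=1+\delta^2s_d^2+O(\delta^3N^3)$ for $s\in[0,N]^d$. Take $G$ and $\eps$ from Proposition~\ref{prop:min}. Let $\bar G(\bar s)$ be obtained by writing $\bar s$ for $(1,s)$ in \eqref{eq:zono}, and set
\[
 \Delta(\bar s):=s_0+\delta^2\bar G(\bar s)-\varphi(\bar s).
\]
Choose a power of two $\delta=2^{-O(L)}$, $\delta\leq\frac12$, such that for all $s\in[0,N]^d$
\[
 \bigl|\Delta(1,s)-\delta^2(G(s)-s_d^2)\bigr|\leq\tfrac12\delta^2\eps,\qquad|\Delta(1,s)|\leq\tfrac18,\qquad\varphi(1,s)\geq\tfrac34 .
\]
Let $\mathcal C$ be the cone generated by $\{1\}\times[0,N]^d$, and let $\gamma:=\delta^2\eps/(2+2dN)$. By positive homogeneity:
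\begin{enumerate}[(i)]
\item In any case, $\Delta+\varphi/2\geq\gamma\|\cdot\|_1$ on $\mathcal C$.
\item If $\Phi$ is unsatisfiable, then $\Delta\geq\gamma\|\cdot\|_1$ on $\mathcal C$.
\item If $\Phi$ is satisfiable, then $\Delta(\bar s)\leq-\gamma\|\bar s\|_1$ for some nonzero $\bar s\in\mathcal C$.
\end{enumerate}

To control the points outside $\mathcal C$ we use the penalty
\[
 \Pi(\bar s):=\sum_{i=1}^d\bigl(|s_i|+|Ns_0-s_i|-Ns_0\bigr).
\]
For $s_0\geq0$ it equals $2\sum_i\dist(s_i,[0,Ns_0])$, and for $s_0<0$ it is at least $\|\bar s\|_1$. So $\Pi$ vanishes on $\mathcal C$ and dominates the $\|\cdot\|_1$-distance to $\mathcal C$. Let the integer $M=2^{O(L)}$ bound the Lipschitz constants of $\Delta-\gamma\|\cdot\|_1$ and of $\Delta+\varphi/2-\gamma\|\cdot\|_1$. With $\Delta+M\Pi$ in place of $\Delta$, the inequalities in (i) and (ii) hold on all of $\R^{d+1}$, and (iii) remains true.

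The function $\varphi+\Delta+M\Pi=s_0+\delta^2\bar G+M\Pi$ is a linear function plus a sum of absolute values of linear functions. After enlarging $n$ by $2d$, it can be written as $\max_{x\in\mathcal B}(w^\tr\bar Px+\lambda^\tr Ax)$, with $A$ dyadic. Since $\|w\|=O(\|\bar s\|_1)$, we can round $\bar P$ to a dyadic matrix $P$ with $O(L)$ bits per entry so that this function changes by at most $\frac\gamma2\|\bar s\|_1$. For $S=\{x\in\mathcal B\mid Ax\geq0\}$ and $Q=P[S]$, duality gives
\[
 \sigma_Q(w)=\inf_{\lambda\geq0}\max_{x\in\mathcal B}\,(w^\tr Px+\lambda^\tr Ax).
\]
By (i) we have $\sigma_Q\geq\sigma_K/2$, so $S\neq\emptyset$ and $0\in\inter Q$. In case (ii) we have $\sigma_Q\geq\sigma_K$, that is, $K\subseteq Q$. In case (iii) the point $\bar s$ has $\lambda\geq0$, so $\sigma_Q(w)<\sigma_K(w)$ and $K\not\subseteq Q$. The assertion follows from \eqref{eq:contain}.
\end{proof}

\begin{theorem}\label{thm:bp}
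Let $g$ satisfy {\rm(G)} and let $m\geq0$. If all sublevel sets of $g$ are polytopes, the exponent of \eqref{bp} is $1$. Otherwise, if SETH holds, it is $q+m-1$.
\end{theorem}
\begin{proof}
The upper bounds are Proposition~\ref{prop:bpupper}. For the lower bound, repeat the proof of Theorem~\ref{thm:qcp} with $d=q+m-1$ and with Proposition~\ref{prop:bp} in place of Proposition~\ref{prop:qcp}.
\end{proof}

\section{An unbounded number of constraints}\label{sec:np}

With binary digits, the same constructions classify the objectives for arbitrary polytopes $S$. No hypothesis is needed here.

\begin{corollary}\label{cor:np}
Let $m$ be part of the input. For a quasi-concave $f$ with {\rm(S)} and {\rm(R)}, problem \eqref{qcp} is solvable in polynomial time if $\rho(f)=0$, and is NP-hard otherwise. For $g$ with {\rm(G)}, problem \eqref{bp} is solvable in polynomial time if all sublevel sets of $g$ are polytopes, and is NP-hard otherwise.
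\end{corollary}
\begin{proof}
The vertices of $P[S]$ and, for \eqref{bp}, of $P[S]^\circ$ have polynomially many bits, and optimal vertices of both can be found in polynomial time \cite{GLS}. Corollary~\ref{cor:poly}, with this number of bits as $L$ and applied to $f$ or $f_g$, gives the algorithms.

For hardness, take a $3$-CNF formula and the code from Proposition~\ref{prop:code}(ii) with $d=\max\{\nu,q\}$. Apply Proposition~\ref{prop:qcp} with $m=d-\rho(f)$, or Proposition~\ref{prop:bp} with $m=d-q+1$. For this code, moderate instances are computed in polynomial time.
\end{proof}

\section{Conclusion}

For a fixed number of constraints and under SETH, we have determined how much of vertex enumeration can be avoided in quasi-concave programming. If the level sets are not all polyhedral, the saving is a factor $n^{q-1-\rho(f)}$, up to lower-order terms. For the multiplicative and the concave quadratic test problems of \cite{CLW} we have $\rho(f)=q-1$, so no bounding technique lowers their worst-case exponent. Each constraint raises the exponent by one as soon as a level set is curved, and leaves it unchanged if none is. For minimization over the boundary, every non-polyhedral level set forces the full exponent $q+m-1$.

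These are worst-case statements about exact solution. They are compatible with the small iteration counts reported in \cite{CLW} for random data. Our algorithms rely on quantifier elimination and on the ellipsoid method, and we have not implemented them. Whether a Benson-type method restricted to extreme normals can attain the exponent $\rho(f)+m$ remains open.

\begin{thebibliography}{99}
\bibitem{AFLS} K.~Allemand, K.~Fukuda, T.~M.~Liebling, E.~Steiner. A polynomial case of unconstrained zero-one quadratic optimization. \emph{Math. Program.} 91 (2001).
\bibitem{BPR} S.~Basu, R.~Pollack, M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. 2nd edition, Springer, 2006.
\bibitem{BN} A.~Ben-Tal, A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.} 26 (2001).
\bibitem{Chen} L.~Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. \emph{Theory Comput.} 16 (2020).
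\bibitem{CLW} D.~Ciripoi, A.~L\"ohne, B.~Wei{\ss}ing. A vector linear programming approach for certain global optimization problems. \emph{J. Global Optim.} 72 (2018). arXiv:1705.02297.
\bibitem{Das} A.~Das, V.~Froese, M.~Grillo, D.~Gupta, C.~Hertrich, T.~J.~Logarajah, G.~Loho, M.~More, M.~Stargalla. Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes. arXiv:2608.24865.
\bibitem{DJ} P.~Dewasurendra, S.~Jayawardhana. Convex networks remain hard to certify: dimension-accuracy barriers for Lipschitz constants. arXiv:2608.16150.
\bibitem{FFL} J.-A.~Ferrez, K.~Fukuda, T.~M.~Liebling. Solving the fixed rank convex quadratic maximization in binary variables by a parallel zonotope construction algorithm. \emph{European J. Oper. Res.} 166 (2005).
\bibitem{FGHS} V.~Froese, M.~Grillo, C.~Hertrich, M.~Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849.
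\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{IP} R.~Impagliazzo, R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.} 62 (2001).
\bibitem{KTT} H.~Konno, P.~T.~Thach, H.~Tuy. \emph{Optimization on Low Rank Nonconvex Structures}. Kluwer, 1997.
\bibitem{Mat} T.~Matsui. NP-hardness of linear multiplicative programming and related problems. \emph{J. Global Optim.} 9 (1996).
\bibitem{MS} S.~Mittal, A.~S.~Schulz. An FPTAS for optimizing a class of low-rank functions over a polytope. \emph{Math. Program.} 141 (2013).
\bibitem{OR} S.~Onn, U.~G.~Rothblum. Convex combinatorial optimization. \emph{Discrete Comput. Geom.} 32 (2004).
\bibitem{PV} P.~M.~Pardalos, S.~A.~Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. \emph{J. Global Optim.} 1 (1991).
\bibitem{Roc} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
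\bibitem{RWZ} T.~R\"orig, N.~Witte, G.~M.~Ziegler. Zonotopes with large 2D-cuts. \emph{Discrete Comput. Geom.} 42 (2009). arXiv:0710.3116.
\bibitem{Tha} P.~T.~Thach. Quasiconjugates of functions, duality relationship between quasiconvex minimization under a reverse convex constraint and quasiconvex maximization under a convex constraint, and applications. \emph{J. Math. Anal. Appl.} 159 (1991).
\bibitem{Yar} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94 (2017).
\end{thebibliography}

\end{document}
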